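# Rerandomization through kernel-based Gibbs measures: Guarantees for many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rerandomization redraws the treatment assignment of an experiment until the covariate means of the two groups are close in Mahalanobis distance. Its theory rests on a Gaussian approximation of the unconditioned assignment, which is only informative when the acceptance probability exceeds the approximation error. As a result, rerandomization of $n$ units was known to reach the precision of a perfectly balanced experiment only for $K=o(\log n)$ covariates. We remove this restriction for two groups of equal size. Rerandomization reaches the ideal precision, with a Gaussian limit and valid confidence intervals, as soon as the largest leverage score of the covariates tends to zero. No design can do so under a weaker condition, and for Gaussian covariates the condition is $K=o(n)$. Although the acceptance probability is exponentially small in $K$, we also show that the design can be sampled in polynomial time. The proof compares rerandomization with a low-temperature Gibbs measure whose energy is a squared maximum mean discrepancy.

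*MSC codes:* 62K10, 60F05, 60J10, 82B20.

## 1 Introduction

A randomized experiment balances covariates on average, but the assignment that is actually drawn may be poorly balanced. Rerandomization (Morgan and Rubin, 2012) is the standard remedy. One draws uniform assignments until the Mahalanobis distance between the covariate means of the two groups falls below a threshold. The hope is that a small threshold removes the part of the variance of the estimated treatment effect that is explained by the covariates, and leaves the rest unchanged. Following Wang and Li (2022), we call this outcome *ideal precision*.

The hope is not obviously justified. A small threshold leaves few acceptable assignments, and these could all be badly balanced in some unobserved direction. Existing theory excludes this only when the acceptance probability is larger than a Berry–Esseen error, for which the known bounds are polynomial in the number $n$ of units. With $K$ covariates, however, any constant reduction of the variance requires an acceptance probability that is exponentially small in $K$. Ideal precision has therefore been established only for $K=o(\log n)$. To our knowledge, it has remained open whether this limit belongs to rerandomization or to its analysis.

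In this paper, we answer the question for two groups of equal size. Our starting point is an idea from numerical integration. Rouault, Bardenet and Maïda (2024) relax the minimization of a maximum mean discrepancy (MMD) into a Gibbs measure, whose energy is the squared MMD for a bounded positive definite kernel, and then lower the temperature. The Mahalanobis distance is a squared MMD between the two groups. At the right temperature, the acceptance threshold is the *typical* energy of the corresponding Gibbs measure. Conditioning on an exponentially rare event is then replaced by a reweighting whose total mass is of order $K^{-1/2}$.

Our main result, Theorem 3.4, gives the covariance and the limit law under rerandomization for a range of thresholds that depends only on the largest leverage score. It follows that rerandomization attains ideal precision whenever any design does (Corollary 3.5). The same comparison gives a polynomial-time sampler (Proposition 4.1).

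The result has two limitations. We only treat equal group sizes, and we do not claim that our range of thresholds is the largest possible.

Section 2 reviews earlier work and Section 3 states our results. Section 4 deals with sampling and examples, and Section 5 lists remaining questions. Proofs are in Section 6.

## 2 Related work

**Asymptotics of rerandomization.** Morgan and Rubin (2012) assumed that the mean differences are Gaussian. They found that a threshold $a$ multiplies the explained variance by
$$\mathbb P(\chi^2_{K+2}\le a)\,/\,\mathbb P(\chi^2_K\le a).\tag{1}$$
For $a=\theta K$, with $\theta$ bounded away from $1$ from below and $K\to\infty$, this factor is equivalent to $\theta$. Li, Ding and Rubin (2018) proved the corresponding limit theorem for fixed $K$ and $a$.

The closest work to ours is that of Wang and Li (2022), who let both vary. Write $p_n=\mathbb P(\chi_K^2\le a)$, and let $\Delta_n$ be the error, over convex sets, of the Gaussian approximation under complete randomization. Their limit theorem assumes $p_n/\Delta_n\to\infty$. They also show that the explained part of the limit vanishes exactly when $\log(1/p_n)/K\to\infty$. The two conditions are compatible only if $K=o(\log(1/\Delta_n))$.

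Other authors change the balance criterion to cope with many covariates (Branson and Shao, 2021), or reach acceptable assignments by local search (Zhu and Liu, 2023). We keep the original criterion and the uniform law on acceptable assignments.

**Other balanced designs.** Kallus (2018) studies designs that minimize an MMD between the groups. The Gram–Schmidt walk design of Harshaw, Sävje, Spielman and Zhang (2024) satisfies a covariance upper bound that gives the ideal variance when the leverage scores vanish. It is asymptotically normal under additional assumptions. It is a different design, and its guarantees say nothing about rerandomization.

**Gibbs measures with positive definite interactions.** Rouault, Bardenet and Maïda (2024) prove a concentration inequality for the MMD of quadrature nodes drawn from their Gibbs measure. We borrow their relaxation, but we need limit laws on a discrete space, so our estimates are different. That positive definiteness can yield a spectral gap for strong repulsion is known for point processes (Kondratiev, Kuna and Ohlerich, 2013; Göbel et al., 2026). We obtain our gap from the theory of Lorentzian polynomials (Brändén and Huh, 2020; Anari et al., 2019, 2021). The other ingredients are classical: Stein's method (Chen, Goldstein and Shao, 2011), and exponential tilting followed by a local limit theorem (Bahadur and Rao, 1960).

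## 3 Main results

We first define the Gibbs measure for a general kernel and describe its fluctuations. We then return to rerandomization.

### 3.1 Energies and the Gibbs design

Let $n\ge4$ be even, let $\mathbf 1$ be the all-ones vector, and put
$$E=\{u\in\mathbb R^n:\langle u,\mathbf 1\rangle=0\},\qquad \Omega=\{-1,1\}^n\cap E .$$
In the assignment $\sigma\in\Omega$, unit $i$ is treated if $\sigma_i=1$. We write $|u|$ for the Euclidean norm, $|u|_\infty$ for the largest entry in absolute value, and $G$ for a standard Gaussian variable.

**Definition 3.1 (Gibbs design).** Let $A$ be a positive semidefinite matrix with $A\mathbf 1=0$. The energy is $H(\sigma)=\frac12\langle\sigma,A\sigma\rangle$, and $\mathbb P_A$ is the probability measure on $\Omega$ proportional to $e^{-H}$. We set
$$b=1+\|A\|,\qquad \eta=\max_iA_{ii},\qquad \kappa=b\sqrt\eta,\qquad \Sigma=(I+A)^{-1}.$$

If $A$ is $\beta$ times the centred Gram matrix of a kernel, then $H$ is $\beta n^2/8$ times the squared MMD between the two groups.

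The *down-up walk* for $\mathbb P_A$ moves a uniformly chosen treated unit to the control group. It then treats one of the $n/2+1$ controls, chosen with probability proportional to the Gibbs weight of the resulting assignment. If $\sigma_i=1$ and $\sigma_j=-1$, let $\sigma^{ij}$ be the assignment obtained by exchanging units $i$ and $j$.

**Proposition 3.2.** *Assume $b\eta\le1/16$. From any starting point, the down-up walk is within total variation $\delta$ of $\mathbb P_A$ after $O(n\log(n/\delta))$ steps. Moreover, for all $f:\Omega\to\mathbb R$ and $u\in E$,*
$$\operatorname{Var}_A f\le\frac2n\,\mathbb E_A\sum_{\sigma_i=1,\ \sigma_j=-1}\big(f(\sigma^{ij})-f(\sigma)\big)^2,\qquad \mathbb E_A\,e^{\langle u,\sigma\rangle}\le e^{8|u|^2}.\tag{2}$$

### 3.2 Fluctuations under the Gibbs design

The next theorem allows $\|A\|$ to be large, provided that the diagonal of $A$ is small. There is no condition on the rank.

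**Theorem 3.3.** *There is an absolute constant $C$ such that the following holds. Assume $\kappa\le1/4$, let $u\in E$ satisfy $\langle u,\Sigma u\rangle=1$, and put $T=\langle u,\sigma\rangle$. Under $\mathbb P_A$, the variable $T$ is centred, and*
$$|\mathbb E_AT^2-1|\le C(\kappa+n^{-1}),\qquad d_W(T,G)\le C(\kappa+|u|_\infty),$$
*where $d_W$ is the 1-Wasserstein distance.*

### 3.3 Application to guarantees for rerandomization

Let $P$ be the orthogonal projection onto the span of the centred covariates, a subspace of $E$ of dimension $K$. The *largest leverage score* is
$$\varepsilon=\max_iP_{ii}\ \ge K/n.$$
The Mahalanobis distance between the two groups is $\frac{n-1}{n}|P\sigma|^2$. We absorb the factor $\frac{n-1}n$ in the threshold, and define *rerandomization at level $\theta>0$* as the uniform law $\mathbb Q_\theta$ on
$$\Omega_\theta=\{\sigma\in\Omega:\ |P\sigma|^2\le\theta K\}.$$
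Its acceptance probability is $p=\#\Omega_\theta/\#\Omega$. Formula (1) predicts that $\langle u,\sigma\rangle$ has variance
$$v_\theta(u)=|(I-P)u|^2+\theta|Pu|^2 .$$
From now on, all these objects depend on $n$, and limits are taken as $n\to\infty$.

**Assumption 1.** $K\to\infty$, $\theta\le\theta_0$ for a constant $\theta_0<1$, and $\varepsilon/\theta^4\to0$.

Bounded $K$ is covered by the earlier work of Section 2.

**Theorem 3.4 (Rerandomization with many covariates).** *Under Assumption 1, the set $\Omega_\theta$ is non-empty for large $n$, and the following hold.*

1. *Uniformly over unit vectors $u\in E$,*
$$\mathbb E_{\mathbb Q_\theta}\langle u,\sigma\rangle^2=v_\theta(u)+o(1).$$
2. *If $u\in E\setminus\{0\}$ satisfies $|u|_\infty^2/v_\theta(u)\to0$, then $\langle u,\sigma\rangle/\sqrt{v_\theta(u)}$ converges in law to $G$ under $\mathbb Q_\theta$.*
3. $\log p=-(1+o(1))\frac K2\big(\log\frac1\theta-1+\theta\big)$.

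Since $\Omega_\theta=-\Omega_\theta$, linear statistics are exactly centred. Point 1 shows that no unobserved covariate is asymptotically worse balanced than under complete randomization.

**Corollary 3.5 (Ideal precision).** *Let $K\to\infty$. If $\varepsilon\to0$, then rerandomization at level $\theta=\varepsilon^{1/5}$ satisfies*
$$\mathbb E\langle u,\sigma\rangle^2=|(I-P)u|^2+o(1)\quad\text{uniformly over unit vectors }u\in E.\tag{3}$$
*Conversely, if any sequence of laws on $\Omega$ satisfies (3), even with $\le$ in place of $=$, then $\varepsilon\to0$.*

The first claim is a special case of Theorem 3.4. For the second, take $u=e_i-\mathbf 1/n$, where $e_i$ is a basis vector. Then $|u|\le1$ and $\langle u,\sigma\rangle=\sigma_i$, so that $1\le1-P_{ii}+o(1)$ uniformly in $i$.

We now turn to inference. Unit $i$ has fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Let $y_1,y_0\in E$ be the centred outcome vectors, $\tau$ the average treatment effect, and $\hat\tau$ the difference between the observed group means. Then
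$$\hat\tau-\tau=\langle y_1+y_0,\sigma\rangle/n .$$
For $r\in\{0,1\}$, let $\hat y_r$ vanish outside group $r$. Inside group $r$, let it be twice the deviation of the observed outcome from the observed group mean. In the spirit of Li, Ding and Rubin (2018), set
$$V=\frac{v_\theta(y_1+y_0)}{n^2},\qquad \bar V=\frac{2}{n^2}\sum_{r=0}^1v_\theta(y_r),\qquad \hat V=\frac2{n^2}\sum_{r=0}^1\Big(\tfrac12|\hat y_r|^2-(1-\theta)|P\hat y_r|^2\Big).$$
We have $V\le\bar V$, with equality when the treatment effect is constant.

**Corollary 3.6 (Confidence intervals).** *Let Assumption 1 hold, and put $N^2=|y_1|^2+|y_0|^2>0$. Assume that $|y_1|_\infty+|y_0|_\infty=o(N)$ and $\liminf n^2V/N^2>0$. Under $\mathbb Q_\theta$, the ratio $(\hat\tau-\tau)/\sqrt V$ converges in law to $G$, and $\hat V/\bar V\to1$ in probability. In particular, for every $z>0$, the interval $\hat\tau\pm z\hat V_+^{1/2}$ has asymptotic coverage at least $\mathbb P(|G|\le z)$.*

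## 4 Sampling and examples

### 4.1 Approximately sampling from $\mathbb Q_\theta$

By Theorem 3.4, redrawing uniform assignments takes a time exponential in $K$. We instead repeat the following trial until it succeeds.

1. Draw $t$ uniformly in $[0,2/\theta]$.
2. Run the down-up walk for $\mathbb P_{tP}$ from a fixed assignment, and call its final state $\sigma$.
3. If $\sigma\in\Omega_\theta$, accept it with probability $\exp\big(t(|P\sigma|^2-\theta K)/2\big)$.

**Proposition 4.1.** *Let Assumption 1 hold, let $n$ be large, and let $\delta\in(0,1)$. With $O(n\log(n/\delta))$ steps of the walk per trial, the output is within total variation $\delta$ of $\mathbb Q_\theta$, and the expected number of trials is $O(K^{3/2})$.*

Once $P$ has been computed, a step costs $O(n)$ arithmetic operations, since it is enough to update $P\sigma$.

### 4.2 Two examples

**Gaussian covariates.** For i.i.d. non-degenerate Gaussian covariate vectors, $\frac n{n-1}P_{ii}$ has the law $\mathrm{Beta}\big(\frac K2,\frac{n-1-K}2\big)$. A union bound shows that $\varepsilon\to0$ in probability if $K=o(n)$. This is also necessary, since $\varepsilon\ge K/n$. For a diverging number of such covariates, ideal precision is thus attainable exactly when $K=o(n)$.

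**Strata.** Some lower bound on $\theta$ is needed. Take an even number $K+1$ of strata of the same odd size $L$, and use their indicators as covariates. Then $\varepsilon<1/L$. No stratum can be split evenly, so $|P\sigma|^2\ge(K+1)/L$ for every $\sigma\in\Omega$. Hence $\Omega_\theta$ is empty for $\theta\le\varepsilon$.

## 5 Discussion

With equal groups, the logarithmic limit on the number of covariates was an artefact of the analysis, and the exponential running time was an artefact of the sampler. Both disappear when rerandomization is compared with a Gibbs measure at the matching temperature.

Three questions remain. First, we have not decided what happens for levels between $\varepsilon$ and $\varepsilon^{1/4}$. Second, Theorem 3.3 covers general kernels, but we pass to a hard threshold only for the Mahalanobis distance. Third, we use the symmetry $\sigma\mapsto-\sigma$ to centre the local fields $(A\sigma)_i$. With unequal groups this symmetry is lost and the difference in means can be biased, so an extension would have to control or correct that bias.

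## 6 Proofs

We write $\|Y\|_r$ for the $L^r$ norm of a random variable and $\operatorname{sd}(Y)$ for its standard deviation. Unless stated otherwise, expectations refer to $\mathbb P_A$. The constant $C$ may change from line to line. It is absolute in Sections 6.1–6.3. Afterwards it may depend on fixed parameters and test functions, but never on $n$.

### 6.1 Proof of Proposition 3.2

We use the following known result. Its hypothesis says that the generating polynomial of $\mu$ is Lorentzian, or equivalently strongly log-concave (Brändén and Huh, 2020). The spectral gap is due to Anari et al. (2019), and the mixing time to Anari et al. (2021).

**Theorem 6.1.** *Let $\mu$ be a probability measure with full support on the $m$-element subsets of $\{1,\dots,n\}$, where $m\ge2$. Suppose that for every set $U$ of size $m-2$, the matrix*
$$\big(\mu(U\cup\{i,j\})\,1_{i\ne j}\big)_{i,j\notin U}$$
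*has at most one positive eigenvalue. Then the down-up walk for $\mu$ has spectral gap at least $1/m$. From any starting point, it is within total variation $\delta$ of $\mu$ after $O(m\log(m/\delta))$ steps.*

Take $m=n/2$ and $\mu\propto e^{-H+\langle h,\sigma\rangle}$, with an arbitrary $h\in\mathbb R^n$. If $z$ is the indicator of the treated set, then $H=2\langle z,Az\rangle$. The matrices of Theorem 6.1 are therefore congruent, through positive diagonal matrices, to principal submatrices of $B=(e^{-4A_{ij}}1_{i\ne j})$. Write
$$B=\mathbf 1\mathbf 1^{\mathsf T}-4A+D-\operatorname{diag}(e^{-4A_{ii}}),\qquad D_{ij}=e^{-4A_{ij}}-1+4A_{ij}.$$
We have $|A_{ij}|\le\eta\le1/16$ and $\sum_jA_{ij}^2=(A^2)_{ii}\le b\eta$. The absolute row sums of $D$ are thus at most
$$8e^{4\eta}b\eta\le\tfrac12e^{1/4}<e^{-1/4}\le\min_ie^{-4A_{ii}}.$$
Since $A$ is positive semidefinite, $B-\mathbf 1\mathbf 1^{\mathsf T}$ is negative definite. Theorem 6.1 applies, and gives the mixing time.

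Let $U'$ be the treated set with a uniformly chosen element removed. The spectral gap means that $\operatorname{Var}_\mu f\le m\,\mathbb E_\mu\operatorname{Var}(f\mid U')$. The conditional variance is at most the conditional mean square distance from $f$ to its *unweighted* average over the $m+1$ completions of $U'$. Jensen's inequality then gives
$$\operatorname{Var}_\mu f\le\frac1{m+1}\,\mathbb E_\mu\sum_{\sigma_i=1,\ \sigma_j=-1}\big(f(\sigma^{ij})-f(\sigma)\big)^2 .$$
This proves the first inequality in (2).

It also gives $\operatorname{Var}_\mu\langle u,\sigma\rangle\le16|u|^2$ for every $h$. Hence $t\mapsto\log\mathbb Ee^{t\langle u,\sigma\rangle}$ has second derivative at most $16|u|^2$. Its first derivative vanishes at $0$ by symmetry, and the second inequality follows. ∎

### 6.2 A variance bound for sums over exchanges

We assume $b\eta\le1/16$. We shall work with arrays $a=(a_{ij})$ indexed by all ordered pairs of units. Products and functions of arrays are taken entrywise. Let $\xi_{ij}$ be the indicator of $\{\sigma_i=1,\sigma_j=-1\}$, and set
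$$S(a)=\frac2n\sum_{i,j}\xi_{ij}a_{ij},\qquad\|a\|_*^2=\frac1n\sum_{i,j}a_{ij}^2,\qquad(\nabla u)_{ij}=u_j-u_i .$$
For $u,u'\in E$, expanding the sums gives $\|\nabla u\|_*^2=2|u|^2$ and
$$S(\nabla u)=-\langle u,\sigma\rangle,\qquad S(\nabla u\,\nabla u')=\langle u,u'\rangle+\frac{\langle u,\sigma\rangle\langle u',\sigma\rangle}n.\tag{4}$$

With $d_{ij}=e_j-e_i$, define the arrays
$$q_{ij}=\langle d_{ij},Ad_{ij}\rangle,\qquad x=\nabla(A\sigma)+q,\qquad\omega_{ij}=\sqrt{b(A_{ii}+A_{jj})}.$$
Only $x$ is random. We have $q_{ij}\le2(A_{ii}+A_{jj})$ and $|Ad_{ij}|^2\le2\omega_{ij}^2$. By (2), $\|\langle u,\sigma\rangle\|_r\le C_r|u|$ for every finite $r$. We apply this to $Ad_{ij}$ and to the eigenvectors of $A$, and record
$$\|x_{ij}\|_r\le C_r\omega_{ij},\qquad\|H\|_r\le C_r\operatorname{tr}A\le C_rn\eta,\qquad\omega_{ij}^2\le2b\eta,\qquad\|\omega\|_*^2=2b\operatorname{tr}A.\tag{5}$$

Call a $C^2$ function $\chi$ *cubic* if $|\chi^{(r)}(t)|\le C|t|^{3-r}(1+t^2)$ for $r=0,1,2$. We only need four such functions:
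$$t-\tanh t,\qquad t(t-\tanh t),\qquad t^2\tanh t,\qquad|t|^3+|t|^5 .$$

**Lemma 6.2.** *For a deterministic array $a$ and a cubic function $\chi$,*
$$\operatorname{sd}S(a)\le C\|a\|_*,\qquad\operatorname{sd}S(ax)\le Cb\|a\|_*,\qquad\operatorname{sd}S(a\chi(x))\le Cb\sqrt{b\eta}\,\|a\omega\|_* .$$

*Proof.* Let $\chi$ be any $C^2$ function, and let $Y=S(a\chi(x))$. Exchanging units $k$ and $l$ replaces $\sigma$ by $\sigma+2d_{kl}$. This adds
$$J_{kl,ij}=2\langle d_{kl},Ad_{ij}\rangle$$
to $x_{ij}$, and $|J_{kl,ij}|\le2\sqrt{q_{kl}q_{ij}}\le2\omega_{ij}$. The exchange leaves $\xi_{ij}$ unchanged unless $\{i,j\}$ meets $\{k,l\}$.

Let $\chi_r$ be the array with entries $\sup_{|t|\le2\omega_{ij}}|\chi^{(r)}(x_{ij}+t)|$. By Taylor's formula,
$$|Y(\sigma^{kl})-Y(\sigma)|\le\Big|\frac2n\sum_{i,j}J_{kl,ij}\big(\xi a\chi'(x)\big)_{ij}\Big|+\frac1n\sum_{i,j}J_{kl,ij}^2|a\chi_2|_{ij}+\frac2n\sum_{\{i,j\}\cap\{k,l\}\ne\emptyset}|a\chi_0|_{ij}.$$
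Each term involves a symmetric operator on arrays, whose norm for $\|\cdot\|_*$ we now bound.

- The operator with kernel $J/n$ is $2\nabla A\nabla^*$. Its norm is at most $4b$.
- The kernel $J^2/n$ has row sums $8|Ad_{kl}|^2\le32b\eta$. By the Schur test, its norm is at most $32b\eta$.
- The kernel $n^{-1}1_{\{i,j\}\cap\{k,l\}\ne\emptyset}$ has row sums at most $4$, hence norm at most $4$.

Inequality (2) now gives
$$\operatorname{Var}Y\le C\,\mathbb E\big[\|a\chi_0\|_*^2+b^2\|a\chi_1\|_*^2+b^2\eta^2\|a\chi_2\|_*^2\big].$$
The choices $\chi(t)=1$ and $\chi(t)=t$ give the first two claims. If $\chi$ is cubic, then $\|(\chi_r)_{ij}\|_2\le C\omega_{ij}^{3-r}$ by (5), which gives the third. ∎

Finally, we introduce a reversible dynamics. When $\xi_{ij}=1$, put $(\Delta f)_{ij}=f(\sigma^{ij})-f(\sigma)$. Then $\Delta H=2x$ and $\Delta\langle u,\sigma\rangle=2\nabla u$. Define
$$\mathcal Lf=\tfrac12S\big((1-\tanh x)\Delta f\big),\qquad\Gamma(f,g)=\tfrac14S\big((1-\tanh x)\Delta f\Delta g\big).$$
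Since $1-\tanh x=2/(1+e^{\Delta H})$, the rates satisfy detailed balance for $\mathbb P_A$. Therefore
$$\mathbb E\,\mathcal Lf=0,\qquad\mathbb E[g\,\mathcal Lf]=-\mathbb E\,\Gamma(f,g),\qquad\mathbb E\,\Gamma(f,gh)=\mathbb E[g\Gamma(f,h)]+\mathbb E[h\Gamma(f,g)].\tag{6}$$
The last identity holds because $\Delta f\Delta g\Delta h$ changes sign when the exchange is reversed.

### 6.3 Proof of Theorem 3.3

For later use, we begin with any $u\in E$ such that $v=\langle u,\Sigma u\rangle\le1$. Put $u'=\Sigma u\in E$, $T=\langle u,\sigma\rangle$ and $T'=\langle u',\sigma\rangle$. Since $|u'|^2+\langle u',Au'\rangle=v$, we have
$$|u'|\le1,\qquad|u|\le\sqrt b,\qquad|Au'|\le\sqrt b,\qquad|Au'|_\infty\le\sqrt\eta.\tag{7}$$

By (4),
$$S(x\nabla u')=\langle Au',\sigma\rangle+2T'H/n+S(q\nabla u').\tag{8}$$
As $u'+Au'=u$, it follows that $\mathcal LT'=-T+R$, where
$$R=-2T'H/n-S(q\nabla u')+S\big((x-\tanh x)\nabla u'\big).$$
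By symmetry $\mathbb ET=0$, so that $\mathbb ER=0$. By (5) and Lemma 6.2, the three terms of $R$ have standard deviations at most $C\eta$, $C\eta$ and $Cb^2\eta$. Hence, for every $f$,
$$\mathbb E[Tf]=\mathbb E\,\Gamma(T',f)+\mathbb E[Rf],\qquad\|R\|_2\le C\kappa^2.\tag{9}$$

Next, (4) gives
$$\Gamma(T',T)=v+T'T/n-S(\tanh(x)\,\nabla u'\,\nabla u).$$
The second term has $L^2$ norm at most $C\sqrt b/n\le C(n^{-1}+\eta)$, because $\|A\|\le n\eta$. The third has $L^2$ norm at most $C\sqrt{b\eta}\,|u'||u|\le C\kappa$. Thus
$$\|\Gamma(T',T)-v\|_2\le C(\kappa+n^{-1}).\tag{10}$$
Lastly, the decomposition $u=u'+Au'$ and (7) give the deterministic bound
$$S\big(|\nabla u'|(\nabla u)^2\big)\le C\Big(\sum_iu_i^4\Big)^{1/2}\le C\big(|u'|_\infty+\sqrt{b\eta}\big)\le C(|u|_\infty+\kappa).\tag{11}$$

Now let $v=1$. Taking $f=T$ in (9) yields
$$|\mathbb ET^2-1|\le C(\kappa+n^{-1})+C\kappa^2\|T\|_2 .$$
This shows first that $\|T\|_2\le C$, and then proves the variance estimate.

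Let $\phi$ be bounded by $2$, together with its first two derivatives. Taking $f=\phi(T)$ in (9), and using Taylor's formula with (10) and (11), we get
$$|\mathbb E[T\phi(T)-\phi'(T)]|\le C(\kappa+n^{-1}+|u|_\infty).$$
The supremum of the left-hand side over such $\phi$ bounds $d_W(T,G)$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). Since $|u|\ge1$, we have $n^{-1}\le|u|_\infty$, which ends the proof. ∎

### 6.4 Proof of Theorem 3.4

We now take $A=\beta P$, so that $b=1+\beta$, $\eta=\beta\varepsilon$ and $\operatorname{tr}A=\beta K$. The next three lemmas hold along any sequence such that
$$K\to\infty,\qquad\liminf\beta>0,\qquad b^4\varepsilon\to0.\tag{12}$$
In this regime $\beta\asymp b$ and $\kappa\to0$. We also have
$$b\sqrt{b\eta}\to0,\qquad\|\omega\|_*\le Cb\sqrt K,\qquad\|q\|_*\le C\sqrt{b\eta K},\qquad\|\omega^2\|_*=o(\sqrt K).\tag{13}$$
Put
$$W=H-\mathbb EH,\qquad\Gamma_H=\Gamma(H,H),\qquad s^2=\frac{\mathbb E\Gamma_H}{2b}.$$

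Call a random variable *negligible* if its mean is $o(bK)$ and its standard deviation is $o(b\sqrt K)$. By (5), (13) and Lemma 6.2, the variables $S(qx)$, $S(q^2)$ and $S(\chi(x))$, for cubic $\chi$, are negligible. In particular, so is
$$\Lambda=S(|x|^3+|x|^5).$$
By (5), $H/n$ is negligible. The same is true of $H^2/n$. Indeed, its mean is at most $C\eta bK$, and (2) together with $\Delta(H^2)=4x(H+x)$ bounds its variance by $C(\eta^2+n^{-2})b^2K$.

**Lemma 6.3 (Fluctuations of the energy).** *We have*
$$\mathbb E|P\sigma|^2=(1+o(1))\frac Kb,\qquad s\asymp\sqrt K,\qquad\operatorname{sd}\Gamma_H=O(bs),$$
*and $\mathcal LH=-2bW+R_H$ with $\|R_H\|_2=o(bs)$. Moreover, $W/s$ converges in law to $G$.*

*Proof.* Since $A\mathbf 1=0$, a direct expansion gives $S(q)=\operatorname{tr}A+2H/n$. By (4) and the identity $|A\sigma|^2=2\beta H$,
$$S(x)=-2H+\beta K+2H/n,\qquad S(x^2)=2\beta H+4H^2/n+2S(qx)-S(q^2).$$
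Now $\mathcal LH=S(x-x\tanh x)$ and $\Gamma_H=S(x^2-x^2\tanh x)$. Hence both
$$\mathcal LH-(\beta K-2bH)\qquad\text{and}\qquad\Gamma_H-2\beta H$$
are negligible. Taking expectations, we find
$$\mathbb EH=\frac{\beta K}{2b}+o(K),\qquad s^2=\frac{\beta^2K}{2b^2}+o(K).$$
This proves the first two estimates. Centring gives the formula for $\mathcal LH$, and (6) turns that formula into
$$\mathbb E[(2bW-R_H)f]=\mathbb E\,\Gamma(H,f).\tag{14}$$

With $f=W$, we obtain $\|W\|_2^2=s^2+o(s)\|W\|_2$. Thus $\|W\|_2\sim s$, and $\operatorname{sd}\Gamma_H=O(bs)$. In particular, $\Gamma_H/\mathbb E\Gamma_H\to1$ in $L^2$.

Finally, take $f=\phi(W/s)$, with $\phi$ as in Section 6.3, and divide (14) by $2bs$. Uniformly in $\phi$,
$$\mathbb E\Big[\frac Ws\,\phi\Big(\frac Ws\Big)\Big]=\mathbb E\Big[\frac{\Gamma_H}{\mathbb E\Gamma_H}\,\phi'\Big(\frac Ws\Big)\Big]+O\Big(\frac{\mathbb E\Lambda}{bs^3}\Big)+o(1)=\mathbb E\,\phi'\Big(\frac Ws\Big)+o(1).$$
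Hence $d_W(W/s,G)\to0$. ∎

We next show that linear statistics are asymptotically independent of the energy. Let $u\in E$, with $v$, $u'$, $T$ and $T'$ as in Section 6.3. We consider three kinds of observables $\psi$, each with a predicted mean $\psi_0$:

- (a) $\psi=1$ and $\psi_0=1$;
- (b) $|u|=1$, $\psi=T^2$ and $\psi_0=v$;
- (c) $v=1$, $|u|_\infty\to0$, $\psi=e^{\mathrm i\lambda T}$ and $\psi_0=e^{-\lambda^2/2}$, for a fixed real $\lambda$.

In all three cases, (2) and (7) give
$$\|\psi\|_4\le C,\qquad\mathbb E\,\Gamma(\psi,\bar\psi)\le Cb.\tag{15}$$

**Lemma 6.4 (Independence at scale $s$).** *If $\phi$ is bounded and has two bounded derivatives, then $\mathbb E[(\psi-\psi_0)\,\phi(W/s)]\to0$.*

*Proof.* Case (a) is trivial. In the other two cases, (8) gives
$$\Gamma(T',H)=\langle Au',\sigma\rangle+2T'H/n+S\big((q-x\tanh x)\nabla u'\big).$$
By Theorem 3.3, the second moment of the first term is at most $C\langle Au',\Sigma Au'\rangle\le C\langle u',Au'\rangle\le C$. The second term is $O(\eta)$ in $L^2$. The third is bounded by $S((q+x^2)|\nabla u'|)$, whose $L^2$ norm is at most $C\|\omega^2\|_*$. By (13),
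$$\|\Gamma(T',H)\|_2=o(s),\qquad\|S(x^2|\nabla u'|)\|_2=o(s).\tag{16}$$

In case (b), take $f=T\phi(W/s)$. Then
$$\Delta f=\phi(W/s)\,\Delta T+T\phi'(W/s)\frac{\Delta H}s+O\Big(|T|\frac{x^2}{s^2}+\frac{|\nabla u||x|}s\Big).$$
Insert this into (9). By (10), the first term contributes $v\,\mathbb E\phi(W/s)+o(1)$. By (5) and (16), the others contribute $o(1)$. This is the claim.

In case (c), take $f=e^{\mathrm i\lambda T}\phi(W/s)$. Then
$$\Delta f=\mathrm i\lambda f\,\Delta T+e^{\mathrm i\lambda T}\phi'(W/s)\frac{\Delta H}s+O\Big((\nabla u)^2+\frac{x^2}{s^2}\Big).$$
By (9)–(11) and (16), $\mathbb E[Tf]=\mathrm i\lambda\mathbb Ef+o(1)$, uniformly for $\lambda$ in compact sets. The function $F(\lambda)=\mathbb Ef$ therefore satisfies $F'=-\lambda F+o(1)$. It follows that $F(\lambda)=e^{-\lambda^2/2}F(0)+o(1)$. ∎

Rerandomization selects a window of energies of width of order $1$, which is much smaller than $s$. The next lemma reaches that scale. Put $w(t)=(1+t^2)^{-1}$, and call a real $C^1$ function $g$ a *window* if $|g|+|g'|\le Cw$.

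**Lemma 6.5 (Local limit theorem).** *If $g$ is a window, or if $g$ is the function $g_0(t)=e^t1_{t\le0}$, then*
$$s\,\mathbb E[\psi\,g(W)]=\frac{\psi_0}{\sqrt{2\pi}}\int g+o(1).$$

*Proof.* Let $g$ be a window. Fix $\rho\in(0,1)$, and take $n$ so large that $\rho s\ge1$. We compare $g$ with a wide window of the same integral. Set
$$g_\rho(t)=\frac{\int g}{\pi\rho s}\,w\Big(\frac t{\rho s}\Big),\qquad\Phi(t)=\int_{-\infty}^t(g-g_\rho).$$
Since $\Phi$ vanishes at both ends of the real line,
$$|\Phi(t)|\le C\,w\big(t/(\rho s)\big)^{1/2},\qquad|t\Phi(t)|\le C\rho s.\tag{17}$$
In this proof $C$ does not depend on $\rho$, and $o(\cdot)$ refers to $n\to\infty$ at fixed $\rho$. By (14) with $f=\psi\Phi(W)$, and by (6),
$$\mathbb E[\psi\,\Gamma(H,\Phi(W))]=\mathbb E[(2bW-R_H)\psi\Phi(W)]-\mathbb E[\Phi(W)\Gamma(H,\psi)].\tag{18}$$

*The right-hand side of (18).* By (15) and (17), the first term is at most $C\rho bs+o(bs)$ in modulus. For the second, Lemma 6.3 gives
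$$\mathbb E\,w\big(W/(\rho s)\big)\to\mathbb E\,w(G/\rho)\le C\rho .$$
Hence
$$\mathbb E[\Phi(W)^2\Gamma_H]\le2bs^2\,\mathbb E\Phi(W)^2+C\operatorname{sd}\Gamma_H\le bs^2(C\rho+o(1)).$$
By the Cauchy–Schwarz inequality and (15), the second term is at most $bs(C\sqrt\rho+o(1))$ in modulus.

*The left-hand side of (18).* Since $w(W+t)\le2(1+t^2)w(W)$, Taylor's formula gives
$$\big|\Gamma(H,\Phi(W))-\Gamma_H\,(g-g_\rho)(W)\big|\le C\Lambda\big(w(W)+(\rho s)^{-2}\big).$$
Multiply by $|\psi|$, and split $\Lambda$ into its mean and its fluctuation. Since $\Lambda$ is negligible, the expected error is at most
$$o(bs^2)\,\mathbb E[|\psi|w(W)]+o(bs).$$
Replacing $\Gamma_H$ by its mean $2bs^2$ costs at most
$$\operatorname{sd}(\Gamma_H)\,\|\psi\|_4\,\|(g-g_\rho)(W)\|_4=o(bs),$$
because $|W|\to\infty$ in probability and $\sup|g_\rho|\to0$.

Dividing (18) by $2bs$, we have shown that
$$\big|s\,\mathbb E[\psi g(W)]-s\,\mathbb E[\psi g_\rho(W)]\big|\le C\sqrt\rho+o(1)+o(1)\,s\,\mathbb E[|\psi|w(W)].\tag{19}$$
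On the other hand, Lemmas 6.3 and 6.4 give
$$s\,\mathbb E[\psi g_\rho(W)]=\psi_0\,\frac{\mathbb E\,w(G/\rho)}{\pi\rho}\int g+o(1).\tag{20}$$

In cases (a) and (b), $\psi$ is non-negative. Take $g=w$ in (19), and absorb the last term into the left-hand side. With (20), this shows that $s\,\mathbb E[|\psi|w(W)]$ is bounded. In case (c) we have $|\psi|=1$, so the same bound follows from case (a).

The last term of (19) is therefore $o(1)$ for every window. We let $n\to\infty$ and then $\rho\to0$. As $\mathbb E\,w(G/\rho)/(\pi\rho)\to(2\pi)^{-1/2}$, the claim follows for windows.

For $g_0$, choose windows $g^-\le g_0\le g^+$ with $\int(g^+-g^-)$ arbitrarily small. We have
$$s\,|\mathbb E[\psi(g_0-g^-)(W)]|\le s\,\mathbb E[|\psi|(g^+-g^-)(W)].$$
Since $|\psi|$ is of type (a) or (b), the right-hand side is at most $\int(g^+-g^-)+o(1)$. This concludes the proof. ∎

We are now ready to prove Theorem 3.4.

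**Choice of the temperature.** The function $M(t)=\mathbb E_{tP}|P\sigma|^2$ is continuous and non-increasing. Fix $c\in(\theta_0,1)$. Under Assumption 1, the inverse temperatures $c/\theta-1$ and $2/\theta-1$ satisfy (12). By Lemma 6.3, the values of $M$ at these two points are equivalent to $\theta K/c$ and $\theta K/2$. For large $n$, there is thus a $\beta$ between them such that
$$M(\beta)=\theta K .$$
In particular, $\Omega_\theta$ is non-empty. This $\beta$ satisfies (12), so Lemma 6.3 gives $b\theta\to1$. Since $\Sigma=I-P+P/b$, we obtain
$$\langle u,\Sigma u\rangle=(1+o(1))\,v_\theta(u)\quad\text{uniformly in }u\in E.\tag{21}$$

**Points 1 and 2.** With this $\beta$, we have $\Omega_\theta=\{W\le0\}$. The density of $\mathbb Q_\theta$ with respect to $\mathbb P_{\beta P}$ is therefore proportional to $g_0(W)$. By Lemma 6.5,
$$\mathbb E_{\mathbb Q_\theta}\psi=\frac{\mathbb E[\psi g_0(W)]}{\mathbb E\,g_0(W)}=\psi_0+o(1).$$
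Case (b) holds along every sequence of unit vectors, so with (21) it gives point 1. For point 2, rescale $u$ so that $\langle u,\Sigma u\rangle=1$. By (21), $|u|_\infty\to0$. Case (c) then gives the convergence of the characteristic functions.

**Point 3.** Let $Z_t$ be the average of $e^{-t|P\sigma|^2/2}$ over $\Omega$. By the definition of $g_0$ and Lemma 6.5,
$$\frac{p\,e^{-\beta\theta K/2}}{Z_\beta}=\mathbb E\,g_0(W)\asymp K^{-1/2}.\tag{22}$$
Moreover, $\log Z_\beta=-\frac12\int_0^\beta M(t)\,dt$. Lemma 6.3 applies along any sequence satisfying (12). Hence, for each small fixed $t_0>0$, we have $M(t)=(1+o(1))K/(1+t)$ uniformly on $[t_0,\beta]$. On $[0,t_0]$ we use $M(t)\le M(0)\le2K$. Letting $t_0\to0$, we find
$$\log Z_\beta=-(1+o(1))\frac K2\log b .$$
We conclude from (22), the limit $b\theta\to1$, and the fact that $\log\frac1\theta-1+\theta\asymp\log\frac1\theta$ for $\theta\le\theta_0$. ∎

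### 6.5 Proof of Corollary 3.6

The convergence in law is point 2 of Theorem 3.4, with $u=y_1+y_0$.

In the rest of this proof, we work under $\mathbb Q_\theta$. By point 1, $\mathbb E[\sigma\sigma^{\mathsf T}]\preceq2I$ for large $n$. Write $\circ$ for the entrywise product. The mean of $y_1$ over the treated group is $\langle y_1,\sigma\rangle/n=O_{\mathbb P}(N/n)$. Hence
$$|\hat y_1-(\mathbf 1+\sigma)\circ y_1|=o_{\mathbb P}(N).$$
Next,
$$\tfrac12|(\mathbf 1+\sigma)\circ y_1|^2=|y_1|^2+\langle y_1\circ y_1,\sigma\rangle=|y_1|^2+O_{\mathbb P}(N|y_1|_\infty),$$
and
$$\mathbb E|P(\sigma\circ y_1)|^2\le2\sum_iP_{ii}\,y_{1,i}^2\le2\varepsilon N^2 .$$
It follows that
$$\tfrac12|\hat y_1|^2-(1-\theta)|P\hat y_1|^2=v_\theta(y_1)+o_{\mathbb P}(N^2).$$
The same holds for the control group, with $-\sigma$ in place of $\sigma$. Since $\bar V\ge V$ and $\liminf n^2V/N^2>0$, we get $\hat V/\bar V\to1$ in probability. The coverage statement follows from Slutsky's lemma. ∎

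### 6.6 Proof of Proposition 4.1

Suppose first that step 2 returns an exact sample from $\mathbb P_{tP}$. On $\Omega_\theta$, the acceptance factor cancels the Gibbs weight, so an accepted assignment has law $\mathbb Q_\theta$ whatever the value of $t$. Given $t$, the probability of acceptance is
$$\alpha(t)=p\,e^{-t\theta K/2}/Z_t .$$

Let $\beta$ be as in Section 6.4, so that $\alpha(\beta)\asymp K^{-1/2}$ by (22). Since $Z_t$ is non-increasing, $\alpha(t)\ge e^{-1/2}\alpha(\beta)$ on the interval $[\beta,\beta+1/(\theta K)]$. For large $n$, this interval lies in $[0,2/\theta]$, and $t$ falls in it with probability $1/(2K)$. An exact trial therefore succeeds with probability at least $c_0K^{-3/2}$, for some constant $c_0>0$.

For large $n$, Proposition 3.2 applies to all $t\le2/\theta$, because $\varepsilon/\theta^2\to0$. Since $K\le n$, running the walk for $O(n\log(n/\delta))$ steps brings each trial within total variation $c_0\delta K^{-3/2}/4$ of an exact one. The success probability is then at least $c_0K^{-3/2}/2$, and the law of the output given success is within total variation $\delta$ of $\mathbb Q_\theta$. ∎
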